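# Random Neural Networks with One Nearly Poisson Input and PSPACE-Hard Stability

Claude

*Autonomous unpublished manuscript*

**Gelenbe's product form reduces the steady state of a stable feedforward random neural network to one pass through its flow equations. We show that this tractability is lost if a single neuron occasionally pauses in its input, its firing, or its transmission. For feedforward networks with parameters written in binary, deciding stability is then PSPACE-hard, and approximating the long-run firing probability of the output is PSPACE-complete. This holds even if every neuron has load at most 1/2 without the pauses. When it is the input that pauses, the one altered stream is a renewal process whose interval law is exponentially close to an exponential law. In the unchanged model, approximating a firing probability at a given time from a given state, again written in binary, is also PSPACE-complete.**

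## 1 Introduction

Consider the network of Gelenbe (1989), with neurons $1,\dots,n$ and nonnegative integer potentials $k_i(t)$. Neuron $i$ receives external positive and negative signals from Poisson processes of rates $\Lambda(i)$ and $\lambda(i)$. A positive signal raises the potential by one, and a negative signal lowers it by one unless it is zero.

Each neuron also has a Poisson clock of rate $r(i)>0$. At a tick it fires if its potential is positive, and thereby loses one unit. A mark attached to the tick sends the signal to neuron $j$, as a positive or negative signal, with probability $p^+(i,j)$ or $p^-(i,j)$. Otherwise the signal leaves the network. All these processes and marks are independent. Our networks are *feedforward*: $p^\pm(i,j)=0$ unless $i<j$.

The flow equations are

$$q_i=\frac{\Lambda(i)+\sum_j q_jr(j)p^+(j,i)}{r(i)+\lambda(i)+\sum_j q_jr(j)p^-(j,i)}\tag{1.1}$$

Gelenbe proved that if every $q_i<1$, the stationary law is $\pi(k)=\prod_i(1-q_i)q_i^{k_i}$. The $q_i$ can be computed in order and without subtraction, so any prescribed number of their digits can be found in polynomial time.

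That theorem assumes Poisson arrivals, exponential firing intervals and independent routing, and it describes only the steady state. We show that, unless P = PSPACE, none of these four restrictions can be dropped while keeping an efficiently computable answer. This is so even if the answer may be very rough and the change is confined to one neuron.

Earlier work treats the flow equations of recurrent networks (Gelenbe and Schassberger 1992; Meini and Nesti 2017) and many variants of the model (Artalejo 2000). The closest negative result is that of Gelenbe, Glynn, and Sigman (1991): the stability of one queue with negative arrivals can depend on its distributions, and not just on their means. Boucherie and Taylor (1993) showed that transient product forms are exceptional. Neither result rules out efficient computation. Without negative signals, mean rates decide stability outside the critical case, for very general inputs (Baccelli and Foss 1994). Feedforward multiclass queueing networks are also stable whenever their loads are below one (Dai 1995).

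Hardness is known for richer models that allow feedback. These results concern optimal control of multiclass networks (Papadimitriou and Tsitsiklis 1999), undecidability of stability under priority scheduling (Gamarnik and Katz 2009), and undecidability of stationarity for signed Hawkes processes (Baeumer and Kresin 2026). Testing convergence is PSPACE-complete for Markov chains specified by arbitrary circuits (Bhatnagar *et al.* 2010). Our networks have one class of stored signals, no scheduling, no feedback and no copying of signals. We know of no earlier hardness result for their stability or their transient law.

## 2 The Main Results

A *switch* is an independent stationary two-state Markov chain. It goes from "normal" to "paused" at rate $\nu$ and returns at rate 1. It acts on neuron 1 only, in one of three ways. During a pause,

- **(A)** external positive signals to neuron 1 are discarded; or
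- **(B)** ticks of the clock of neuron 1 are discarded; or
- **(C)** signals emitted by neuron 1 leave the network.

In case C we regard a tick during a pause as a negative signal to neuron 1, and do not count it as a firing.

The network is *stable* if the Markov chain formed by the potentials and the switch has a stationary distribution. For $i\ge2$ the long-run firing probability is

$$z_i=\lim_{t\to\infty}\frac1t\int_0^t \mathrm{Prob}[k_i(t')>0]\,dt'$$

All parameters are rational and written in binary.

Let $\Psi$ be a closed quantified Boolean formula in prenex form. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973). Let $s$ be any integer exceeding both the length of $\Psi$ and a certain absolute constant, and put $\varepsilon=2^{-s}$.

**Theorem 1.** *In time polynomial in $s$ one can construct a feedforward network with $n=O(s^2)$ neurons and a rate $\nu>0$ such that*

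$$q_i\le\tfrac12\ \text{ for all } i,\qquad q_n\le\varepsilon,\qquad \Lambda(1)\ge1,\qquad \nu\Lambda(1)\le\varepsilon$$

*and the following holds for each of the switches A, B and C.*

1. *If $\Psi$ is false, the network with the switch is stable and $z_n\le\varepsilon$.*
2. *If $\Psi$ is true, neuron $n$ receives no negative signals and receives positive signals at a long-run rate of at least $r(n)/\varepsilon$. Its potential grows linearly almost surely, the network is unstable, and $z_n=1$.*

The proof is in Appendix A.

In case A the input to neuron 1 is an interrupted Poisson process, which is a renewal process (Kuczura 1973). An interval consists of an exponential amount of normal time, of rate $\Lambda(1)$, together with the pauses that interrupt it. Its law is therefore within $\nu/\Lambda(1)\le\varepsilon$ of the exponential law in total variation. Its squared coefficient of variation is $1+2\nu\Lambda(1)/(1+\nu)^2\le1+2\varepsilon$.

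The next theorem concerns the original model, without a switch.

**Theorem 2.** *In time polynomial in $s$ one can construct a feedforward network with $n=O(s^2)$, all $q_i\le\frac12$ and $q_n\le\varepsilon$, and an initial state with $k_1(0)=2^{O(s)}$ and all other potentials zero, such that:*

1. *If $\Psi$ is false, the law of $k(t)$ is within $\varepsilon$ of $\pi$ in total variation for all $t\ge5$.*
2. *If $\Psi$ is true, $\mathrm{Prob}[k_n(t)>0]\ge1-\varepsilon$ for $4\le t\le 2^s$.*

Thus it is PSPACE-hard to tell whether the product form is accurate by time 5 or is still badly wrong at time $2^s$. The proof is in Appendix B. Appendix C proves a matching upper bound.

**Theorem 3.** *In every feedforward network, with or without a switch, the limits $z_i$, $i\ge2$, exist and do not depend on the initial potentials. They can be computed to any given rational accuracy in polynomial space. So can $\mathrm{Prob}[k_i(t)>0]$, for $t$ and $k(0)$ given in binary.*

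**Corollary 3.1.** *For feedforward networks with all $q_i\le\frac12$, the following promise problems are PSPACE-complete:*

- *with any one type of switch, distinguishing $z_n\le\frac13$ from $z_n\ge\frac23$;*
- *without a switch, and given $t$ and $k(0)$, distinguishing $\mathrm{Prob}[k_n(t)>0]\le\frac13$ from $\mathrm{Prob}[k_n(t)>0]\ge\frac23$.*

*With any one type of switch, deciding stability is PSPACE-hard.*

**2.1 Comparing Two Copies of a Network.** Let $F_i(t)$ count the firings of neuron $i$ up to time $t$, and let $\|\cdot\|$ be the $\ell_1$ norm. An *up-step* at a neuron is a positive arrival. A *down-step* is a negative arrival or a tick, and it is *wasted* if it finds the potential at zero. Discarded events are not steps. Let $Z_i(t)$ be the number of up-steps minus the number of down-steps at neuron $i$ up to time $t$.

We need a form of the standard coupling of queues. It holds path by path.

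**Lemma 1.** *Run two copies $k,k'$ on the same external signals, marked ticks and switch. Allow units of potential to be inserted or deleted in either copy. Let $D(t)$ be $\|k(0)-k'(0)\|$ plus the number of insertions and deletions up to time $t$. Let $M_i(t)$ count the ticks at which neuron $i$ fires in exactly one copy. Then, for every $i$,*

$$M_i(t)+\sum_{j\le i}|k_j(t)-k_j'(t)|\le D(t)\tag{2.1}$$

*If one copy ignores the switch, this remains true after adding to $D(t)$ twice the number of events altered by the switch.*

**Proof.** Delivering the same signal to both copies cannot increase the left side. This covers external signals and ticks at which both copies fire. Ticks of neurons beyond $i$ have no effect on it.

If neuron $j\le i$ fires in just one copy, then $|k_j-k'_j|$ falls by one. At most one other term rises, by at most one: this is $M_i$ if $j=i$, and the difference at the destination if $j<i$. Finally, an insertion or deletion adds at most one to the left side, and an altered event adds at most two. QED

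**2.2 Flow Equations that Depend on Time.** Fix a path of the switch on $[0,T]$. The external rates and the clock rates $r_i(t)$ are then step functions, and are constant for $i\ge2$. Given step functions $u_i(t)$, let $\lambda_i^\pm(t)$ be the corresponding external rate plus $\sum_j r_j(t)u_j(t)p^\pm(j,i)$.

A *fluid path with $J$ pieces* consists of such functions $u_i$, continuous functions $v_i\ge0$, and a partition of $[0,T]$ into $J$ intervals. On each interval all rates and all $u_i$ are constant, and each neuron is in one of two regimes:

$$\begin{aligned}
\textit{busy:}&\quad u_i=1,\qquad \dot v_i=\lambda_i^+-\lambda_i^--r_i\\
\textit{quiet:}&\quad v_i=0,\qquad u_i=\lambda_i^+/(r_i+\lambda_i^-)\le\tfrac12
\end{aligned}\tag{2.2}$$

Our paths will have exponentially many pieces, so we need an error bound with explicit dependence on $J$.

**Lemma 2.** *Let $\rho\ge\sum_i[\Lambda(i)+\lambda(i)+r(i)]$ with $\rho T\ge1$, and put $\Delta=10nJ\sqrt{\rho T}$. Given a fluid path with $J$ pieces, suppose $E|k_i(0)-v_i(0)|\le1$ for all $i$. Then*

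$$E\|k(T)-v(T)\|\le\Delta,\qquad E\Big|F_i(T)-\int_0^Tr_iu_i\,dt\Big|\le\Delta\tag{2.3}$$

**Proof.** Define a modified copy $k^*$ as follows. At the start of each quiet interval, reset $k_i^*$ to an independent variable with law $(1-u_i)u_i^k$, $k\ge0$. At the start of each busy interval, reset it to $\lceil v_i\rceil$. During a busy interval, insert one unit just before each down-step that would be wasted.

We claim, by induction on $i$, that the streams entering neurons $i,\dots,n$ from outside and from neurons before $i$ are independent Poisson processes with the fluid intensities. This holds for $i=1$. Assume it for $i$.

On a busy interval, neuron $i$ fires at every tick. On a quiet interval it is a stationary M/M/1 queue with service rate $r_i+\lambda_i^-$. The departures of such a queue form a Poisson process (Burke 1956), and each is independently a firing with probability $r_i/(r_i+\lambda_i^-)$. The resets make different intervals independent. Hence the firings form a Poisson process of intensity $r_iu_i$. They depend only on the inputs, clock and resets of neuron $i$, so they are independent of the streams that bypass it. Splitting them by their marks proves the claim for $i+1$.

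We now count insertions and deletions. Put $\sigma=\sqrt{\rho T}$. On a busy interval, let $W$ be the largest absolute deviation of the increment of $Z_i^*$ from its mean. Doob's inequality gives $EW\le2\sigma$. The mean increment is that of $v_i$, and $v_i\ge0$. So at most $W$ insertions occur within the interval, and $|k_i^*-v_i|\le1+2W$ at its end.

We also have $E|k_i^*-v_i|\le1$ just after any reset and throughout a quiet interval. The size of a reset is at most the sum of the deviations from $v_i$ before and after it. For each neuron, the expected number of insertions and deletions plus the expected final deviation is therefore at most

$$1+J(2+6\sigma)\le9J\sigma$$

Finally, $F_i^*(T)$ has mean $\int r_iu_i\,dt$ and standard deviation at most $\sigma$. Both bounds now follow from Lemma 1. QED

## 3 Analogy with Pulse Circuits

Static computation by these networks goes back to the XOR example of Gelenbe (1989); see also Gelenbe, Mao, and Li (1999). Computation with timing is familiar in other spiking models (Maass 1996). Here we make fluid paths perform exact Boolean operations on pulses, and derive all timing from the length of one initial pulse.

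Take $r(1)=N$, $\Lambda(1)=N/2$ and $\lambda(1)=0$. Call $y_j=r_j(t)u_j(t)/r(j)$ the *output* of neuron $j$, so that $y_j=u_j$ for $j\ge2$. We specify a neuron $i\ge2$ by two forms with nonnegative rational coefficients:

$$a_i=\alpha_i+\sum_{j<i}\alpha_{ji}y_j,\qquad b_i=1+\sum_{j<i}\beta_{ji}y_j$$

They are realized by $\Lambda(i)=\alpha_ir(i)$, $\lambda(i)=0$, $p^+(j,i)=\alpha_{ji}r(i)/r(j)$ and $p^-(j,i)=\beta_{ji}r(i)/r(j)$, provided that

$$\sum_{i>j}(\alpha_{ji}+\beta_{ji})r(i)\le r(j)\tag{3.1}$$

We choose the rates in Section 3.3. A neuron with $v_i(0)=0$ and $a_i/b_i\le\frac12$ at all times stays quiet and outputs $a_i/b_i$.

**3.1 Exact Gates.** We represent the bits 0 and 1 by the outputs $\frac14$ and $\frac12$.

**Lemma 3.** *An output with two distinct positive rational values can be converted, by finitely many quiet neurons, into one with any two prescribed rational values in $(0,\frac12]$, in either order.*

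**Proof.** Let $\theta>1$ be the ratio of the larger value of $y$ to the smaller. Form

$$y'=\frac{1/2}{1+\beta y},\qquad y''=\frac{y/2}{1+\beta'y'}$$

Both are at most $\frac12$. The output $y'$ reverses the order of the two values, and its ratio tends to $\theta$ as $\beta\to\infty$. The output $y''$ preserves the order, and its ratio exceeds $\theta^{3/2}$ if $\beta$ and then $\beta'$ are large. By repetition we obtain either order with an arbitrarily large ratio.

Let the resulting values be $w_0<w_1$ and the corresponding targets be $c_0\le c_1$, with $w_1/w_0\ge c_1/c_0$. The affine map taking $w_0$ to $c_0$ and $w_1$ to $c_1$ has nonnegative coefficients, so one more neuron computes it. QED

We use three components, each ending with a conversion to the standard bit values.

*NAND gate.* For bits represented by $y$ and $y'$, form $w=1/(1+4y+4y')$ and then $w/2+(y+y')/6$. The result is $\frac14,\frac14,\frac4{15}$ when zero, one or two of the bits are 1. Lemma 3 converts it to NAND. All Boolean gates are therefore available.

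*Detector.* For $y_1\in\{0,\frac12,1\}$, form $w=\frac12/(1+y_1)$ and then $w+y_1/4$. The three results are $\frac12,\frac{11}{24},\frac12$. Lemma 3 gives a bit $P_0$ that equals 1 exactly when $y_1\ne\frac12$.

*Stretcher $S_c$, for rational $c>1$.* Convert the input bits 0 and 1 to $w=1/(2+2c)$ and $w=\frac12$. Feed $w$ to a neuron with $a=(1+c)w$ and $b=1$.

- While the bit is 1, this neuron is busy and $v/r$ grows at rate $(c-1)/2$.
- While the bit is 0, it stays busy, with $v/r$ falling at rate $\frac12$, until $v=0$. It is then quiet with output $\frac12$.

Convert its outputs $\frac12$ and 1 to the bits 0 and 1. An input pulse $[t,t+\ell)$ that finds $v=0$ becomes the pulse $[t,t+c\ell)$, provided the next pulse does not begin before $t+c\ell$. At that time $v=0$ again.

**3.2 Evaluating a Quantified Formula.** Write $\Psi=Q_1\xi_1\cdots Q_g\xi_g\,\varphi(\xi_1,\dots,\xi_g)$. Define the bits

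$$\begin{aligned}
P_{j+1}&=(S_{5/4}P_j\wedge\neg P_j)\vee(S_{9/4}P_j\wedge\neg S_2P_j)&&(0\le j<g)\\
X_{j+1}&=S_3P_j\wedge\neg S_2P_j&&(0\le j<g)\\
G_j&=S_4P_j\wedge\neg S_3P_j&&(0\le j\le g)
\end{aligned}\tag{3.2}$$

and then, for decreasing $j$,

$$\begin{aligned}
Y_g&=G_g\wedge\varphi(X_1,\dots,X_g)\\
Y_j&=G_j\wedge\big[S_9(Y_{j+1}\wedge\neg X_{j+1})\ \circ_j\ S_5(Y_{j+1}\wedge X_{j+1})\big]
\end{aligned}\tag{3.3}$$

Here $\circ_j$ is $\vee$ if $Q_{j+1}=\exists$ and $\wedge$ if $Q_{j+1}=\forall$. This is a feedforward circuit of $O(s)$ neurons. It uses finitely many types of component, so its coefficients are bounded by an absolute constant.

**Lemma 4.** *Start the circuit with $v=0$. If $P_0\equiv0$, all its neurons stay quiet and $Y_0\equiv0$. If $P_0$ is the single pulse $[t_0,t_0+\ell)$, then $Y_0$ is the pulse $[t_0+3\ell,t_0+4\ell)$ when $\Psi$ is true, and $Y_0\equiv0$ when $\Psi$ is false. In both cases $v=0$ throughout the circuit from time $t_0+4\ell$ on.*

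**Proof.** The first assertion follows directly from equations 3.2 and 3.3.

For the second, call $[t_0,t_0+4\ell)$ the window of level 0. The second and third quarters of a window of level $j<g$ are windows of level $j+1$, and stand for $\xi_{j+1}=0$ and $\xi_{j+1}=1$. The windows of level $j$ are thus disjoint and correspond to the assignments of $\xi_1,\dots,\xi_j$.

Suppose $P_j$ indicates the first quarters of these windows, as it does for $j=0$. A stretcher with $c\le4$ treats these pulses separately. Equation 3.2 then shows that $X_{j+1}$ indicates the third quarters and $G_j$ the fourth quarters. It also shows that $P_{j+1}$ indicates the first quarters at level $j+1$. So this description holds at every level. In particular, throughout a window of level $g$, the bits $X_1,\dots,X_g$ equal its assignment.

We claim that $Y_j$ indicates the fourth quarters of exactly those windows of level $j$ whose assignment makes the remaining formula true. This holds for $j=g$. Assume it for $j+1$, and consider a window $[t,t+4h)$ of level $j$. The two possible pulses of $Y_{j+1}$ in it are

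$$[t+7h/4,\ t+2h)\qquad\text{and}\qquad[t+11h/4,\ t+3h)$$

Equation 3.3 stretches the first by 9 and the second by 5. Each then ends at $t+4h$. So each covers the fourth quarter and leaves its stretcher empty for the next window. Combining them with $\circ_j$ and $G_j$ proves the claim for $j$. The case $j=0$ gives the lemma. QED

**3.3 The Example Network.** Let $y$ represent $Y_0$. Starting from the constants $w_0=w_0'=\frac12$, append two chains of quiet neurons:

$$w_j=\frac{2w_{j-1}}{1+4y}\quad(1\le j\le s),\qquad w'_j=\frac{w'_{j-1}}{1+2w_s}\quad(1\le j\le2s^2)$$

Thus $w_s=\frac12$ if $Y_0=0$, and $w_s=\frac12(2/3)^s$ if $Y_0=1$. Give the last neuron of the second chain the number $n-1$. For large $s$ its output is

$$y_{n-1}=\delta+\gamma Y_0,\qquad \delta=2^{-2s^2-1},\qquad \tfrac14\le\gamma\le\tfrac12\tag{3.4}$$

It sends all its signals, as positive signals, to neuron $n$, which has no other input. The rate $r(n)$ is chosen in the appendices.

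Let $n_0=O(s)$ be the number of the neuron with output $w_s$. For $i\le n_0$ put $r(i)=N\Gamma^{1-i}$, where the integer $\Gamma$ is a large absolute constant. Give every neuron of the second chain the same rate $R=r(n_0)/(4s^2)$. Inequality 3.1 holds by a geometric sum for $j<n_0$, and with equality for $n_0\le j<n-1$. The point of the two chains is that $\delta=2^{-\Theta(s^2)}$ although $N/R$ is only $2^{O(s)}$.

Put $T=\varepsilon^{-3}N/R$, which does not depend on $N$. In our applications the fluid path of neuron 1 has at most four pieces. A neuron that stays quiet adds no pieces, and a stretcher at most doubles their number. Hence $J=2^{O(s)}$.

We apply Lemma 2 to the first $n-1$ neurons, for which $\rho=O(N)$. On horizons up to $T$ it gives an error bound $\Delta=2^{O(s)}\sqrt N$, which we may take to be at least $n$. Choose $N=2^{Cs}$, with a large absolute integer $C$, so that

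$$n\le\Delta\le\varepsilon^6R\tag{3.5}$$

Finally, put $\nu=2^{-s^2}$. For large $s$, both $\nu$ and $\delta=\nu^2/2$ are smaller than each of the quantities $2^{-O(s)}$ with which we compare them. All parameters can be written down in polynomial time.

The constant fluid path with $y_1=\frac12$ solves equation 1.1. Hence $q_i\le\frac12$ for $i<n$, and $q_n=\delta R/r(n)$.

## 4 Conclusions

A feedforward random neural network can evaluate a quantified Boolean formula while it relaxes toward its product form. Rare pauses of one neuron restart this computation, and its answer then determines whether the network is stable. For approximating long-run and transient firing probabilities, PSPACE is the exact complexity.

The construction uses the binary encoding. Its rates span an exponential range, and a pause, though rare, lasts for exponentially many ordinary firing intervals. We have not proved hardness for one fixed nonexponential law. Nor does Theorem 3 decide stability at or arbitrarily near the critical load.

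## Appendix A: Proof of Theorem 1

Take $r(n)=\varepsilon\nu R/8$. Then $q_n=4\nu/\varepsilon\le\varepsilon$ and $\nu\Lambda(1)\le\varepsilon$. Until the last step we consider only neurons $1,\dots,n-1$. Let $k^0$ be a stationary copy that ignores the switch.

*Stability of the first $n-1$ neurons.* We use the theorem of Loynes (1962). If the steps at a neuron form a stationary ergodic process on the whole time axis, with finite intensity and negative mean drift, then

$$k_i(t)=\sup_{t'\le t}[Z_i(t)-Z_i(t')]$$

is finite and is a stationary solution.

Suppose this construction has been carried out for all $j<i$. Each $F_j(t)/t$ then converges to a constant $x_j$. By Lemma 1 it does so from every initial state, almost surely. It also converges in mean, since firings are bounded by ticks. The switch alters events at mean rate at most $\nu N$, so Lemma 1 gives $|x_j-r(j)q_j|\le2\nu N$.

Without the switch, the mean drift at neuron $i$ is at most $-r(i)/2\le-R/2$. The switch changes it by at most $2n\nu N<R/2$, so it stays negative. The construction therefore continues up to $i=n-1$. It uses only the past of the driving processes, and so gives a stationary distribution of the Markov chain. Write $x=x_{n-1}$.

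*Reduction to one block.* Let $\tilde k$ obey the switch, but reset it to $k^0$ at times $0,T,2T,\dots$. All its blocks have the same law. Compare it, by Lemma 1, with a copy that obeys the switch and is not reset. Letting the number of blocks grow gives

$$|xT-E\tilde F_{n-1}(T)|\le E\|\tilde k(T-)-k^0(T)\|\tag{A.1}$$

Let $\Pi$ be the paused time in $[0,T]$, so that $E\Pi\le\nu T$. Call the block *good* if it starts in the normal state and contains exactly one pause $[t_0,t_0+\tau)$, with $t_0+8\tau\le T$. Call it *bad* if it meets a pause and is not good. We have $\mathrm{Prob}[\text{good}]\le\nu T$. Since $\nu T(T+1)\le1$,

$$\begin{aligned}
E[\tau;\text{good}]&=\frac{\nu}{1+\nu}\int_0^{T/8}\tau(T-8\tau)e^{-\tau-\nu(T-\tau)}\,d\tau\\
&\ge\nu[1-\nu(T+1)](T-16)\ \ge\ \nu(T-17)
\end{aligned}\tag{A.2}$$

Consequently $E[\Pi;\text{bad}]\le17\nu$.

*The response in a block.* Let $\chi=1$ if $\Psi$ is true and $\chi=0$ otherwise. Condition on the switch. As $k^0$ is independent of it, $EF^0_{n-1}(T)=\delta RT$ and $E\|k^0(T)\|\le n\le\Delta$. There are three cases.

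If there is no pause, $\tilde k$ and $k^0$ coincide.

If the block is bad, Lemma 1 bounds the expectations of both $|\tilde F_{n-1}(T)-F^0_{n-1}(T)|$ and $\|\tilde k(T-)-k^0(T)\|$ by $2N\Pi$.

If the block is good, use the fluid path with $v(0)=0$. In cases A and C neuron 1 stays quiet, with $y_1=0$ during the pause and $y_1=\frac12$ otherwise. In case B it accumulates $N\tau/2$ units while $y_1=0$, and then has $y_1=1$ for a further time $\tau$. So $P_0$ is a single pulse of length $\ell\in\{\tau,2\tau\}$. Since $t_0+4\ell\le T$, Lemmas 2 and 4 and equation 3.4 give

$$|E\tilde F_{n-1}(T)-\delta RT-\chi\gamma R\ell|\le\Delta,\qquad E\|\tilde k(T-)-k^0(T)\|\le2\Delta$$

Averaging the three cases and using equations A.1 and 3.5, we obtain

$$\Big|x-\frac{\chi\gamma R}{T}E[\ell;\text{good}]\Big|\le\delta R+3\nu\Delta+\frac{68\nu N}{T}\le72\varepsilon^3\nu R\tag{A.3}$$

*The output neuron.* If $\Psi$ is false, then $x/r(n)\le576\varepsilon^2\le\varepsilon$. The Loynes construction applies to neuron $n$ as well, and the network is stable. The input and output rates of that neuron agree, so $z_n=x/r(n)\le\varepsilon$.

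If $\Psi$ is true, equations A.2 and A.3 give

$$x\ge\nu R\big[\tfrac14(1-17/T)-72\varepsilon^3\big]\ge\nu R/8=r(n)/\varepsilon$$

Hence $\liminf k_n(t)/t\ge x-r(n)>0$ almost surely, from every initial state. There is no stationary distribution, and $z_n=1$. QED

## Appendix B: Proof of Theorem 2

Take $r(n)=\varepsilon^3R$, so that $q_n=\delta/\varepsilon^3\le\varepsilon$, and take $k_1(0)=N/2$. In the fluid path, neuron 1 is busy until time 1 and quiet afterward. Thus $P_0$ is the pulse $[0,1)$. With $\chi$ as in Appendix A, Lemmas 2 and 4 give

$$E\sum_{i<n}k_i(4)\le\varepsilon^6R,\qquad E|F_{n-1}(4)-4\delta R-\chi\gamma R|\le\varepsilon^6R\tag{B.1}$$

Suppose $\Psi$ is true. By Markov's inequality, neuron $n$ receives at least $R/8$ signals by time 4, except with probability $8\varepsilon^6$. Its clock ticks fewer than $R/8$ times by time $1/\varepsilon$, except with probability $8\varepsilon^2$. This proves part 2.

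Suppose $\Psi$ is false. At time 4 start a stationary copy $k^0$, driven by the same processes as $k$. Equations B.1 and 3.5 give $E\|k(4)-k^0(4)\|\le4\varepsilon^6R$. So this distance is at most $D=\varepsilon^4R$, except with probability $4\varepsilon^2$. By Lemma 1 it never increases. Note that $R\ge\varepsilon^{-6}$ and $D\ge\varepsilon^{-2}$.

Cut $[4,5]$ into consecutive intervals $I_1,\dots,I_n$ of length $1/n$. Apply the induction in Lemma 2 with one quiet piece. It shows that the down-steps and up-steps at neuron $i$ in $k^0$ are independent Poisson processes, of rates $\mu_i\ge\varepsilon^3R$ and $q_i\mu_i\le\mu_i/2$.

By Chebyshev's inequality, the down-steps in $I_i$ outnumber the up-steps by at least $\mu_i/(4n)\ge2D$, except with probability $32n/\mu_i$. At the start of $I_i$ we have $k_i^0\le D$, except with probability $1/D$. Outside these events, $k_i^0$ wastes at least $D$ steps in $I_i$. The total exceptional probability is at most

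$$4\varepsilon^2+n(32n\varepsilon^3+\varepsilon^2)\le\varepsilon$$

Suppose the copies agree at all neurons before $i$ when $I_i$ starts. They continue to agree there, so neuron $i$ receives the same steps in both. If $k_i\le k_i^0$, the two potentials meet by the time $k_i^0$ is zero. If $k_i>k_i^0$, each step wasted by $k_i^0$ reduces the difference by one until they meet. In either case they agree at the end of $I_i$.

By induction, $k(t)=k^0(t)$ for all $t\ge5$ outside the exceptional event. This proves part 1. QED

## Appendix C: Proof of Theorem 3

Realize the switch by Poisson points of rate $\nu$ that set it to "paused" and points of rate 1 that set it to "normal." A network without a switch is the case $\nu=0$. Put $\rho=1+\nu+\sum_i[\Lambda(i)+\lambda(i)+r(i)]$. In this appendix $T\ge1$ is arbitrary and implied constants are absolute.

*Finite times.* Divide time into exponentially many short slots, allow at most one event in each, and round the event probabilities to dyadic numbers. This simulates the network with exponentially small error, in exponential time, using counters of polynomial length.

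Probabilistic polynomial space, even with unbounded error, equals PSPACE (Borodin *et al.* 1983). The probability that the simulation ends with $k_i>0$ can therefore be compared with any dyadic threshold, and hence approximated, in polynomial space.

Now start from the empty state, which by Lemma 1 does not affect $z_i$, and put $f_i(t)=EF_i(t)$. For $i\ge2$, the quantity $f_i(T)/(r(i)T)$ is the probability that $k_i>0$ at a uniformly random time in $[0,T]$. It can be approximated in the same way. So it suffices to find constants $x_i$ and $K_i$, with an explicit polynomial bound on $\log K_i$, such that

$$\sup_{t\le T}|f_i(t)-x_it|\le K_iT^{3/4}\qquad(T\ge1)\tag{C.1}$$

*Fluctuations.* The initial state of the switch and the restrictions of the marked Poisson processes to unit intervals are independent. Resample one of them. The two runs have identical events and identical switches outside a time interval that ends at the first switch point after the resampled part.

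The number $V$ of events of either run in that interval satisfies $EV^2=O(\rho^2)$. At its end the potentials differ by at most $2V$ in norm. By Lemma 1, each neuron later has at most $2V$ unmatched firings. Thus $Z_i(t)$ changes by at most $(2n+1)V$.

The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes (Steele 1986). Hence $\mathrm{Var}\,Z_i(t)=O(n^2\rho^2T)$ for $t\le T$. Apply this at the endpoints of $\lceil T^{1/4}\rceil$ equal cells of $[0,T]$. The largest number of events in a cell has expectation $O(\rho T^{3/4})$. Therefore

$$E\sup_{t\le T}|Z_i(t)-EZ_i(t)|=O(n\rho T^{3/4})\tag{C.2}$$

*Induction.* Assume equation C.1 for all neurons before $i$. Since the switch is stationary, $EZ_j(t)$ is a multiple of $t$ plus $\sum_{l<j}[p^+(l,j)-p^-(l,j)]f_l(t)$. So for each $j\le i$ there is a constant $\theta_j$ with

$$E\sup_{t\le T}|Z_j(t)-\theta_jt|\le LT^{3/4},\qquad L=C_0n\rho+\sum_{l<i}K_l\tag{C.3}$$

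where $C_0\ge1$ is an absolute constant.

Let $T=t+t'$ with $t,t'>0$. Let $H_j$ be the run in which neurons $1,\dots,j$ are emptied at time $t$. The mean of $F_i(T)$ is $f_i(T)$ in $H_0$ and $f_i(t)+f_i(t')$ in $H_i$.

In $H_{j-1}$ and $H_j$, neuron $j$ receives the same steps. Their increments after time $t$ have the law of $Z_j$, because the earlier neurons restart empty. An initially empty neuron with step process $Z$ wastes exactly $-\min Z$ steps. By equation C.3, in each of the two runs the expected number wasted is within $2LT^{3/4}$ of $T\max(-\theta_j,0)$.

The potential of neuron $j$ in $H_j$ never exceeds that in $H_{j-1}$. So every step wasted in $H_{j-1}$ is wasted in $H_j$, and every unmatched firing is an additional wasted step. The expected number of unmatched firings of neuron $j$ is thus at most $4LT^{3/4}$. By Lemma 1, applied to the later neurons, the expected change in $F_i(T)$ is no larger. Summing over $j\le i$ gives

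$$|f_i(t+t')-f_i(t)-f_i(t')|\le4nL(t+t')^{3/4}\qquad(t+t'\ge1)\tag{C.4}$$

Taking $t'=t$ and summing a geometric series shows that $\bar f(t)=\lim_m2^{-m}f_i(2^mt)$ exists for $t>0$, and that $|f_i(t)-\bar f(t)|\le24nLt^{3/4}$ for $t\ge1$. By equation C.4 the nonnegative function $\bar f$ is additive. Hence $\bar f(t)=x_it$ for some $x_i\in[0,\rho]$. For $t<1$ the error $|f_i(t)-x_it|$ is at most $\rho$.

Equation C.1 therefore holds with $K_i=24nL$. This recursion gives $K_i\le\rho\,(2n)^{O(n)}$, as required. QED
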